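# The Sample Complexity of Policy Gradients in Quantum Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical environment, the gradient of a variational softmax policy with $k$ parameters can be estimated from a number of episodes logarithmic in $k$. The argument does not apply when observations or actions are quantum states. In this work we characterize, for every policy, the minimax error of gradient estimation from $N$ episodes of an unknown quantum environment with horizon $T$. The error equals an explicit Fisher-type modulus up to a factor $O(T^2\log^6(2kN))$, independent of all dimensions. The lower bound allows arbitrary coherent operations across episodes. Softmax policies that measure quantum observations keep a polylogarithmic dependence on $k$. For circuits that act coherently on the environment, the error is given, up to logarithms, by water-filling on the quantum Fisher information spectrum, and a shallow ansatz already needs a number of episodes linear in $k$.

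## 1 Introduction

Reinforcement Learning (RL) can control a quantum device without a model of it [1]. Episodes on the device are then the scarce resource. Policy gradient methods are attractive because one batch of episodes serves all parameters at once [2].

Sequeira, Santos and Barbosa [3] quantified this for softmax policies built from Variational Quantum Circuits (VQCs). They showed that the number of episodes needed for an $\epsilon$-accurate gradient is logarithmic in the number $k$ of parameters. They also considered a control task in which the circuit receives the quantum state of the system directly, and they proposed studying the quantum Fisher information of such agents.

Their sample bound evaluates all $k$ derivatives on each visited state, so it needs a classical record of that state. A quantum observation is disturbed when the agent acts on it, and a quantum action has no likelihood to differentiate. This raises a basic question: given a quantum policy, how many episodes of an unknown quantum environment does its gradient cost?

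This paper answers the question through the following results.

- **A characterization for every policy** (Theorem 1). One modulus determines the minimax error up to a factor $O(T^2\log^6(2kN))$. Policies and environments may have arbitrary quantum memory.
- **Softmax policies** (Theorem 7). With quantum observations, $\tilde O(T\beta^2/\epsilon^2)$ episodes suffice at inverse temperature $\beta$.
- **Policy classes** (Theorem 8). A class of quantum policies can be evaluated from polynomially many episodes exactly when no environment can tell many of its members apart.
- **Coherent policies** (Theorem 9). The quantum Fisher spectrum determines the error up to logarithms, including its dependence on $T$. Logarithmic scaling in $k$ fails.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the characterization and describes the learner. Sections 5 and 6 treat particular policies, and Section 7 concludes. The longer proofs are in the appendices.

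## 2 Related Work

Variational policies for classical environments were developed in [3, 4]. Jerbi et al. [5] accelerate gradient estimation when a classical Markov decision process can be queried in superposition. For quantum environments, Lumbreras et al. [6] study learning with a finite-dimensional hidden memory. Tavakoli and Heidari [7] give a parameter-shift policy gradient that treats each coordinate separately, and leave its sample complexity open.

Shadow tomography [8] estimates many expectation values of one unknown state. Jeronimo et al. [9] and Grewal et al. [10] made it dimension-free and polylogarithmic, and Li [11] achieved this in polynomial time. Abbas et al. [12] and Li [11] apply it to gradients of a known circuit on an unknown input. In those problems the learner has no exploration to choose. Shadow protocols for channels and multi-time processes [13, 14] give sufficient numbers of uses, without characterizing the cost of an arbitrary given list of quantities. We know of no earlier matching bounds for an arbitrary quantum policy, even when $T=1$.

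Our modulus descends from the Hellinger modulus of Donoho and Liu [15] and the decision-estimation coefficient [16]. Theorem 8 is related to the spanning capacity of classical policy classes [17]. The proofs borrow the reduction to a Bayesian problem from [9, 10], randomized multilevel debiasing from [18], the damped-vector argument from Regev and Schiff [19], and sequential decoding from Sen [20]. We use dimension-free shadow tomography as a cited subroutine.

## 3 Policy Gradients in Quantum Environments

All registers are finite-dimensional, logarithms are in base two, and $C$ denotes absolute constants.

An *environment* has a private register $\mathsf R$, which may grow. It prepares a pure state $V_0$ of $\mathsf{SR}$ and sends the observation $\mathsf S$. The agent replies with an action register $\mathsf A$. The environment applies an isometry $V_1:\mathsf{AR}\to\mathsf{SR}$, and so on. After the $T$-th action it measures $\mathsf{AR}$ with effects $(I\pm h)/2$ and announces the return $Y=\pm1$. We write $x=(V,h)$ and call $V$ the *dynamics*.

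Noise and memory are absorbed in $\mathsf R$. Intermediate rewards may be included in the observations, and a return in $[-1,1]$ can be rounded randomly to $\pm1$.

A *strategy* is a sequence of $T$ channels from observations to actions, linked by a quantum memory. We use three standard facts [21, 22].

- Strategies form a compact convex set of positive operators on the history space $\mathcal H=(\bar{\mathsf S}\otimes\mathsf A)^{\otimes T}$.
- Composing the $V_t$ along $\mathsf R$ gives a linear map $V:\mathcal H\to\mathsf{AR}$. Under a strategy $\pi$, the final state is $\tau_V(\pi)=V\pi V^\dagger$.
- Environments, identified when their statistics agree, form a compact convex subset of a finite-dimensional space. The state an agent holds after an episode is affine in $x$.

Fix known real linear combinations of strategies $\Delta_1,\dots,\Delta_k$. The goal is to estimate
$$g_j(x)=\operatorname{tr}[h\,\tau_V(\Delta_j)],\qquad j=1,\dots,k.$$
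For $\Delta_j=\partial\pi_\theta/\partial\theta_j$, this is the policy gradient $\nabla_\theta J(\theta)$ at a fixed $\theta$. For $\Delta_j=\pi_j$, it is the list of values of $k$ policies.

A *learner* runs at most $N$ episodes, each with a fresh private register. It may interleave them in an order decided by its measurement results, and apply any joint operation to the registers it holds. Let $\operatorname{err}(N)$ be the infimum of those $\epsilon$ for which some learner achieves $\|\hat g-g(x)\|_\infty\le\epsilon$ with probability at least $2/3$ in every environment.

## 4 Gradient Estimation

### 4.1 The modulus

Define
$$\omega(N)=\sup_V\min_\mu\max_j\ \max\Big\{|\operatorname{tr}G\tau_V(\Delta_j)|:\ \|G\|\le1,\ \ N\operatorname{tr}G^\dagger G\,\tau_V(\mu)\le1\Big\}.\tag1$$
Here $\mu$ ranges over strategies and $G$ over operators on $\mathsf{AR}$, not necessarily Hermitian. The minimum exists by continuity. One may read $\mu$ as an exploration strategy and $G$ as a change in the reward that $N$ episodes of $\mu$ would not notice.

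**Theorem 1 (Sample complexity in quantum environments).** *For all $\Delta_1,\dots,\Delta_k$ and all $T,N\ge1$,*
$$\tfrac18\,\omega(N)\ \le\ \operatorname{err}(N)\ \le\ C\,T^2\log^6(2kN)\,\omega(N).$$

Rescaling $G$ gives two properties. First, each $V$ has a strategy $\mu$ such that, for all $j$ and all $\|G\|\le1$,
$$|\operatorname{tr}G\tau_V(\Delta_j)|\le\omega(N)\big(1+N\operatorname{tr}G^\dagger G\,\tau_V(\mu)\big).\tag2$$
Second, for $N'\le N$ and $\|G\|\le 1$,
$$\omega(N')\le\sqrt{N/N'}\,\omega(N),\qquad|\operatorname{tr}G\tau_V(\Delta_j)|\le\omega(1)\le\sqrt N\,\omega(N).\tag3$$

The modulus is a finite-sample form of a Fisher information. Rescaling $G$ by $\sqrt N$ and applying Cauchy–Schwarz shows that $N\omega(N)^2$ increases to
$$\sup_V\min_\mu\max_j\ \operatorname{tr}\big[\tau_V(\Delta_j)\,\tau_V(\mu)^{-1}\,\tau_V(\Delta_j)\big].$$
The trace is infinite unless $\tau_V(\Delta_j)$ is supported inside $\tau_V(\mu)$. The increasing limit commutes with the minimum by compactness. This is the Fisher information of the *right* logarithmic derivative, rather than the symmetric one used in quantum natural gradients.

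### 4.2 Lower bound

**Lemma 2 (Indistinguishable rewards).** *For every learner and every $0<u<\omega(N)$, there are two environments, one with $g=0$ and one with $\|g\|_\infty\ge u/4$, with the following property. Every output event of probability at least $2/3$ in the first has probability above $0.4$ in the second.*

The proof is in Appendix A. The bound therefore applies even to deciding whether $\theta$ is stationary.

### 4.3 Upper bound

An *experiment* is a way of playing one episode and keeping a state $\rho(x)$. Let
$$d(\rho,\sigma)^2=\operatorname{tr}\rho+\operatorname{tr}\sigma-2\|\sqrt\rho\sqrt\sigma\|_1$$
be the squared Bures distance.

Definition (1) varies only the reward, and it lets $\mu$ depend on the dynamics, which the learner does not know. The main step is to show that (1) also controls changes in the dynamics.

**Lemma 3 (Checking a hypothesis).** *For $N\ge2$ and every environment $\bar x$, there is an experiment such that, for all $x$,*
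$$d(\rho(x),\rho(\bar x))^2<1/N\quad\Longrightarrow\quad\|g(x)-g(\bar x)\|_\infty\le CT^2\log^3(2N)\,\omega(N).$$

The learner must read many incompatible observables from the stored states.

**Lemma 4 (Simultaneous readout).** *Let $L_1,\dots,L_M$ be Hermitian with $\|L_i\|\le1$. For an unknown state $\rho$, put $a_i=\operatorname{tr}L_i\rho$ and $v_i=\operatorname{tr}L_i^2\rho$.*

*(a) Let $r\ge1$ and $1/\eta\ge2$ be integers. From $O(r\log^2(M/\eta))$ copies one obtains $\hat a_i\in[-1,1]$ such that, with probability at least $1-\eta^2$, every $i$ satisfies $|\hat a_i-a_i|\le2\sqrt{v_i/r}+\eta$.*

*(b) Let $N\ge2$. A procedure with finitely many outcomes, using $O(\log N\log^2(MN))$ copies in expectation, gives $Z_i$ with*
$$|\mathbb EZ_i-a_i|\le\frac1{4N},\qquad\mathbb EZ_i^2\le C\log N\,(v_i+1/N).$$

**Lemma 5 (From checking to estimation).** *Let $N\ge2$ and $\epsilon>0$. Suppose every $\bar x$ has an experiment for which $d(\rho(x),\rho(\bar x))^2<1/N$ implies $\|g(x)-g(\bar x)\|_\infty\le\epsilon$. Then $O(N\log^5(2kN))$ episodes estimate $g$ within $3\epsilon$, with probability at least $2/3$, in every environment.*

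To describe the learner, cut the range of each $g_j$ into intervals of length $\epsilon$. A *cell* is the set of environments for which one $g_j$ lies in one of its intervals.

> **Algorithm 1: Estimation by checking the posterior mean**
>
> Require: a finitely supported prior on environments and an odd number of rounds.
>
> In each round:
> 1. Compute the posterior mean $\bar x$ and choose its experiment.
> 2. Call a cell *far* if its interval is at distance more than $\epsilon$ from $g_j(\bar x)$. For each far cell of positive probability, choose an observable separating its conditional mean from $\bar x$.
> 3. Read all these observables using Lemma 4(b), and update the posterior.
>
> Output the median of $g_j(\bar x)$ over the rounds, for each $j$.

A minimax argument removes the prior. Lemmas 3–5 are proved in Appendix B.

*Proof of Theorem 1.* The lower bound follows from Lemma 2, applied to the event $\|\hat g\|_\infty<u/8$. If $\omega(N)=0$, then $g=0$ by (3). Otherwise put $N'=\lfloor N/(C\log^5(2kN))\rfloor$ for a large $C$. If $N'\ge2$, apply Lemmas 3 and 5 with $N'$ and use (3). If $N'<2$, the output $0$ has error at most $\sqrt N\omega(N)$, which suffices. ∎

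Only classical information passes from stored data into new episodes in Algorithm 1. Coherent feedback between episodes can therefore improve the minimax error by at most the factor in Theorem 1.

**Corollary 6 (Memoryless policies).** *Suppose the policy applies one channel $\Lambda_\theta$ at every step. Let $\omega_1$ be the modulus of the derivatives $\partial_j\Lambda_\theta$ at horizon one. Then, at horizon $T$,*
$$\tfrac18\,\omega_1(N)\le\operatorname{err}(N)\le C\,T\log^6(2kN)\,\omega_1(N).$$

*Proof.* An environment can ignore all steps but one, which gives the lower bound. Conversely, choose a uniformly random step and follow $\Lambda_\theta$ at all other steps. By the product rule, this simulates a one-step environment with gradient $\nabla_\theta J/T$. Apply Theorem 1 to it. ∎

## 5 Performance of Quantum Policies

### 5.1 Softmax policies

Consider the policy of [3] with quantum observations and finitely many shots. An observation consists of $m$ blocks of qubits, for instance $m$ copies of the state of a system. The agent applies $U(\theta)$ to each block and measures in the computational basis. It chooses action $a$ with probability proportional to $e^{\beta\bar z_a}$, where $\beta>0$ and $\bar z_a$ is the average $\pm1$ outcome of qubit $a$. Each angle occurs in one gate $e^{-i\theta_jP_j/2}$, with $P_j$ a Pauli operator.

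**Theorem 7 (Softmax policies).** *Let $b=m\sinh(2\beta/m)$. For the gradient with respect to the $k$ angles,*
$$\operatorname{err}(N)\le C\,b\,\sqrt{T/N}\,\log(2kTN).$$

For $m\ge2\beta$ we have $b\le2.4\beta$. As $m$ grows, $b$ tends to $2\beta$, the score bound used in [3]. The number of episodes is polylogarithmic in $k$ and independent of the numbers of qubits and actions. The proof, in Appendix C.1, needs only a bounded score operator and Lemma 4(a).

### 5.2 Policy classes

Now let $\Delta_j=\pi_j$ be arbitrary strategies. Define
$$\alpha(n)=\sup\frac1n\sum_{i=1}^n\operatorname{tr}E_i\,\tau_V(\pi_{j_i}),$$
where the supremum is over dynamics $V$, measurements $(E_i)$, and indices $j_1,\dots,j_n$, with repetitions allowed. This is the best probability with which an environment can identify one policy out of $n$.

**Theorem 8 (Evaluation and identification).** *For all $n,N\ge1$,*
$$\tfrac12\,\alpha(N)\le\omega(N)\le\sqrt{\alpha(n)}+\sqrt{n/N}.$$

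The proof is in Appendix C.2. Together with Theorem 1, it shows that a family of policy classes can be evaluated to every accuracy $\epsilon$ from $\operatorname{poly}(T,\log k,1/\epsilon)$ episodes if and only if, for every $\epsilon$, $\alpha(n)\le\epsilon$ for some $n=\operatorname{poly}(T,\log k,1/\epsilon)$. Such an evaluation also finds a policy within $2\epsilon$ of the best in the class.

## 6 The Fisher Information Spectrum

Suppose the agent applies $U(\theta)$ to the observation and returns it as the action. Put $H_j=iU^\dagger\partial_jU$. On a purification of an input $\rho$, the quantum Fisher information matrix is
$$F_{ij}(\rho)=4\operatorname{Re}\big(\operatorname{tr}\rho H_iH_j-\operatorname{tr}\rho H_i\,\operatorname{tr}\rho H_j\big).$$
For a probability vector $w$, let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the matrix $\big(\sqrt{w_iw_j}F_{ij}(\rho)\big)$. Define
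$$W(N)^2=\max_{\rho,w}\ \min_{n_i\ge0,\ \sum_in_i\le N}\ \sum_i\frac{\lambda_i}{1+n_i}.$$
The inner minimum is a water-filling problem that shares the episodes among the eigendirections.

**Theorem 9 (Coherent policies).** *For every differentiable unitary policy, every $\theta$, and all $T,N\ge 1$,*
$$\tfrac1{23}\,T\,W(N)\le\operatorname{err}(N)\le C\,T\log^6(2kN)\,W(N).$$

The proof is in Appendix C.3. Let $\Xi=\max_{\rho,w}(\sum_i\sqrt{\lambda_i})^2$. Cauchy–Schwarz and the choice $n_i\propto\sqrt{\lambda_i}$ give
$$\frac{\Xi}{N+k}\le W(N)^2\le\frac{\Xi}{N}.$$
At high precision the cost is therefore $\tilde\Theta(T^2\Xi/\epsilon^2)$ episodes.

Take the ansatz of [3], with $n$ qubits, $L$ layers and $k=2nL$ angles. On the maximally mixed input, the Fisher matrix of its first layer is the identity, for every $\theta$. Uniform weights on that layer give the lower bound below. The upper bound follows from $\sum_i\lambda_i\le1$ and $n_i=N/k$:
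$$\frac{2n}{2n+N}\le W(N)^2\le\frac{k}{k+N}.$$
At constant depth and $\epsilon\le T/50$, the gradient thus costs $\tilde\Theta(kT^2/\epsilon^2)$ episodes. The same circuit followed by measurement and softmax has only polylogarithmic dependence on $k$.

A classical Fisher spectrum spread away from zero has been read as a sign of trainability [3, 23]. For coherent control, such a spread in the quantum Fisher spectrum also makes model-free gradients expensive.

## 7 Conclusion

The cost of a policy gradient in an unknown quantum environment is governed by the modulus (1). Measured softmax policies retain polylogarithmic scaling in the number of parameters. Coherent policies pay for each significant direction of their Fisher spectrum.

The results are minimax over environments at a fixed parameter value. They count episodes, and the general learner is not computationally efficient. We do not know whether the factor $T^2$ in Theorem 1 is necessary; for unitary policies, Theorem 9 leaves no gap in $T$. Removing that factor in general, and reusing episodes along a training run, are natural next questions.

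## Appendix A Lower bound on gradient estimation

*Proof of Lemma 2.* Choose $V$ for which the minimum in (1) exceeds $u$. The first environment is $(V,0)$, whose return is a fair coin.

We may assume that the learner finishes all $N$ episodes. In the first environment, the learner together with the other $N-1$ episodes is a strategy $\mu_i$ for episode $i$. Apply (1) to $\mu=\frac1N\sum_i\mu_i$, adjust the phase of the resulting operator, and divide it by $8$. This gives $j$ and $G$ such that, with $A=G^\dagger G$,
$$A\le I/64,\qquad\sum_i\operatorname{tr}A\tau_V(\mu_i)\le1/64,\qquad\operatorname{tr}G\tau_V(\Delta_j)\ge u/8.$$
The second environment is $(V,G+G^\dagger)$. It has $g_j\ge u/4$.

Put $B=I-A$ and $K_\pm=(B\pm B^{-1}G)/\sqrt2$. Since $\|B^{-1}\|\le64/63$,
$$K_+^\dagger K_+-K_-^\dagger K_-=G+G^\dagger,\qquad\sum_\pm K_\pm^\dagger K_\pm=B^2+G^\dagger B^{-2}G\le I-A/2.$$
The second return can therefore be generated by the Kraus operators $K_\pm$ and a third, privately recorded outcome that announces a fair coin. The first return is generated by two Kraus operators $I/\sqrt2$.

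Purify the whole interaction. Let $\Psi$ be the joint vector in the first environment. Let $\Phi$ be the component, in the second, on which the third outcome has never occurred. Operations other than returns preserve $\|\Phi-\Psi\|$. After a return, the squared distance becomes
$$\begin{aligned}\sum_\pm\|K_\pm\Phi-\Psi/\sqrt2\|^2&=\|B\Phi-\Psi\|^2+\|B^{-1}G\Phi\|^2\\&\le\|\Phi-\Psi\|^2+2\operatorname{Re}\langle\Psi|A|\Phi\rangle-\tfrac12\langle\Phi|A|\Phi\rangle\\&\le\|\Phi-\Psi\|^2+2\langle\Psi|A|\Psi\rangle.\end{aligned}$$
If the order of the episodes is adaptive, both vectors split orthogonally over the recorded schedule, and we apply this inequality in each summand.

The increments belonging to episode $i$ total at most $2\operatorname{tr}A\tau_V(\mu_i)$. At the end, therefore, $\|\Phi-\Psi\|^2\le1/32$. An event of probability at least $2/3$ in the first environment has probability at least $(\sqrt{2/3}-1/\sqrt{32})^2>0.4$ in the second. ∎

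## Appendix B Upper bounds on gradient estimation

We use four known facts.

- **Shadow tomography** ([10, Theorem 1.1]; also [9]). For $M\ge2$ known effects, $O(\epsilon^{-2}\log M\log(M/\delta))$ copies of a state suffice to estimate all their probabilities within $\epsilon$, with failure probability at most $\delta$, in any finite dimension.
- **Uhlmann's theorem** [24]. For two bipartite vectors, the least distance attainable by a unitary on one part equals the distance $d$ between their marginals on the other part.
- **Fuchs–Caves** [25]. Any two states admit a measurement whose outcome laws $P,Q$ satisfy $\sum(\sqrt P-\sqrt Q)^2=d^2$.
- **Minimax.** Suppose that at each point of a compact convex set, some member of a family of continuous affine functions is below $c$. Then some finite convex combination of members is below $c$ everywhere. This follows by taking a finite subcover and applying the minimax theorem.

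### B.1 Checking a hypothesis

We first need a moment bound without a dimension factor.

**Lemma 10.** *Let $A_1,\dots,A_n$ be independent random matrices taking finitely many values, with $0\le A_l\le I$. Let $\Sigma=\sum_lA_l$ and suppose $\|\mathbb E\Sigma\|\le2$. Then $\|\mathbb E\Sigma^p\|\le(2p+4)^p$ for every integer $p\ge1$.*

*Proof.* Let the $A_l$ act by multiplication on square-integrable vector-valued functions of the sample. Let $E_l$ be the projection that averages over variable $l$. Put $F_l=I-E_l$ and $\mathcal N=\sum_lF_l$. Positivity gives
$$A_l\le2E_lA_lE_l+2F_lA_lF_l\le2\,\mathbb EA_l+2F_l,$$
so $0\le\Sigma\le4I+2\mathcal N$.

Each $A_l$ commutes with $F_{l'}$ for $l'\ne l$. Hence $\Sigma$ raises the eigenvalue of $\mathcal N$ by at most one. Constant functions have eigenvalue zero, so in computing $\langle v|\mathbb E\Sigma^p|v\rangle$ we may compress $\Sigma$ to the subspace $\mathcal N\le p$. The compression has norm at most $2p+4$. ∎

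**Chains.** A *chain* $K=(K_0,\dots,K_T)$ is like a dynamics, except that its steps are arbitrary contractions and there is a last contraction $K_T$ from $\mathsf{AR}$ to a final space. We also write $K$ for the composed map on $\mathcal H$.

For an initial segment $X$ of a chain, or a difference of such segments, let $\|X\|_\mu$ be the norm of the vector obtained by running $X$ against a purification of $\mu$. Its square is affine in $\mu$, and appending contractions does not increase it. For chains with the same final space, put
$$\langle K,L\rangle_j=\operatorname{tr}K\Delta_jL^\dagger.$$

Any two chains $K,L$ can be embedded in one dynamics $V$. To do so, complete each step before $T$ to an isometry by sending the missing amplitude to a separate sector of $\mathsf R$, which thereafter stores the actions and emits a fixed observation. Then run the two chains controlled on a private qubit in state $|+\rangle$. Selecting a branch, discarding the extra sector and applying the last step gives contractions $Q,Q'$ with
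$$QV=K/\sqrt2,\qquad Q'V=L/\sqrt2.\tag4$$
When the final spaces agree, taking $G=Q'^\dagger Q$ in (3) gives
$$|\langle K,L\rangle_j|\le2\sqrt N\,\omega(N).\tag5$$

An environment $x$ is represented by the chain consisting of its dynamics and $K_T=\sqrt{(I+h)/2}$. Then
$$g_j(x)=2\langle K,K\rangle_j-\operatorname{tr}\tau_V(\Delta_j).$$
The last term is independent of $x$, because $\Delta_j$ is a linear combination of strategies. We may change bases in the private and final spaces, and enlarge them by extending the steps by zero.

*Proof of Lemma 3.* Let $\bar K$ represent $\bar x$. Put $p=\lceil\log N\rceil$, $\lambda=4p+8$, $\omega=\omega(N)$, and
$$\epsilon=192\,\lambda\,(p+1)^2(T+1)^2\,\omega.$$
Suppose that no experiment has the stated property with bound $\epsilon$.

*Step 1: Alternatives that every strategy rarely notices.* Take strategies $\mu_0,\dots,\mu_T$ and set $\mu_{T+1}=\mu_T$. Consider the following experiment. It draws and records a uniform $t\in\{0,\dots,T\}$, and follows a purification of $(\mu_t+\mu_{t+1})/2$ until it receives the output of step $t$. For $t=T$ this output is the return. It keeps everything it then holds.

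By assumption there are $x$ and $j$ with $d^2<1/N$ and $|g_j(x)-g_j(\bar x)|>\epsilon$. Here $d^2=\frac1{T+1}\sum_td_t^2$, where $d_t$ is the distance conditional on $t$.

Let $K$ represent $x$. By Uhlmann's theorem, we can choose the basis of its private space after each step so that
$$\tfrac12\|K_{\le t}-\bar K_{\le t}\|_{\mu_t}^2+\tfrac12\|K_{\le t}-\bar K_{\le t}\|_{\mu_{t+1}}^2\le d_t^2.$$
For $t=T$, apply the theorem to the block $Y=+1$. These choices do not interfere: replacing $K_t$ by $O_tK_tO_{t-1}^\dagger$ replaces $K_{\le t}$ by $O_tK_{\le t}$.

Let $D_t=(K_t-\bar K_t)/2$, which is a contraction. The identity
$$2D_t\bar K_{<t}=(K_{\le t}-\bar K_{\le t})-K_t(K_{<t}-\bar K_{<t})$$
gives
$$\sum_t\|D_t\bar K_{<t}\|_{\mu_t}^2\le\sum_td_t^2<\frac{T+1}N.$$
Such a pair $(j,K)$ exists for every choice of $\mu_0,\dots,\mu_T$. By minimax, there is a finitely supported random pair $(j,K)$, always satisfying $|g_j(x)-g_j(\bar x)|>\epsilon$, such that
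$$\sum_tc_t\le\frac{T+1}N,\qquad\text{where } c_t=\max_\mu\mathbb E\|D_t\bar K_{<t}\|_\mu^2.\tag6$$
Enlarge the spaces so that these finitely many chains share them.

*Step 2: Splitting by time and scale.* Let $\bar A_t=\mathbb ED_t^\dagger D_t$. For $0\le s<p$, let $P_{t,s}$ be its spectral projection on $(2^{-s-1},2^{-s}]$. Let $P_{t,p}$ be the projection on $[0,2^{-p}]$. Then
$$P_{t,s}\le2^s(2\bar A_t+I/N).\tag7$$
Define the chains
$$K^{t,s}=(\bar K_0,\dots,\bar K_{t-1},\ D_tP_{t,s},\ K_{t+1},\dots,K_T).$$
Telescoping gives $K=\bar K+2\sum_{t,s}K^{t,s}$. Hence
$$g_j(x)-g_j(\bar x)=8\sum_{t,s}\operatorname{Re}\langle K^{t,s},\bar K\rangle_j+8\sum_{t,s,t',s'}\langle K^{t,s},K^{t',s'}\rangle_j.\tag8$$
We claim that, for $L=\bar K$ and for $L=K^{t',s'}$ with $s'\ge s$,
$$\mathbb E|\langle K^{t,s},L\rangle_j|\le4\lambda\omega(1+Nc_t).\tag9$$
Terms with $s'<s$ are covered by conjugate symmetry. By (6), $\sum_t(1+Nc_t)\le2(T+1)$. So (8) and (9) give $\mathbb E|g_j(x)-g_j(\bar x)|\le\epsilon$, a contradiction. It remains to prove (9).

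*Step 3: Merging many alternatives into one dynamics.* First let $L=K^{t',s'}$. Draw $n=2^s$ independent samples of $(j,K)$, marked by a subscript $i$. Put
$$X_i=D_{t,i}P_{t,s},\quad X_i'=D_{t',i}P_{t',s'},\quad\Sigma=\sum_iX_i^\dagger X_i,\quad\Sigma'=\sum_iX_i'^\dagger X_i'.$$
Since $s'\ge s$, both $\mathbb E\Sigma$ and $\mathbb E\Sigma'$ have norm at most one. Let $\Pi$ and $\Pi'$ be the spectral projections of $\Sigma$ and $\Sigma'$ on $[0,\lambda]$. Obtain $M_i$ from $K_i^{t,s}$ by replacing $X_i$ with $X_i\Pi$. Obtain $M_i'$ from $L_i$ by replacing $X_i'$ with $X_i'\Pi'$.

The map $M=\lambda^{-1/2}\sum_i|i\rangle\otimes M_i$ is a chain. It follows $\bar K$ before step $t$, applies the contraction $\lambda^{-1/2}\sum_i|i\rangle\otimes X_i\Pi$, and continues controlled on the private label $i$. Define $M'$ in the same way.

Since $\Pi$ commutes with $P_{t,s}$, inequality (7) gives, for every $\mu$,
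$$\|M\|_\mu^2\le\|P_{t,s}\bar K_{<t}\|_\mu^2\le n(2c_t+1/N).$$
Embed $M,M'$ in a dynamics $V$ as in (4), and let $G_i=Q'^\dagger(|i\rangle\langle i|\otimes I)Q$. Then
$$\operatorname{tr}G_i\tau_V(\Delta_{j_i})=\frac{\langle M_i,M_i'\rangle_{j_i}}{2\lambda},\qquad\sum_i\operatorname{tr}G_i^\dagger G_i\tau_V(\mu)\le\tfrac12\|M\|_\mu^2.$$
Averaging (2) over $i$ yields, for every sample,
$$\frac1n\sum_i|\langle M_i,M_i'\rangle_{j_i}|\le3\lambda\omega(1+Nc_t).\tag{10}$$

For $L=\bar K$, take $M'=M_i'=\bar K$ and $G_i=Q'^\dagger(\langle i|\otimes I)Q$. The denominator $2\lambda$ becomes $2\sqrt\lambda$, so (10) still holds.

*Step 4: Removing the projections.* Fix sample $i$, and let $\xi$ denote the other samples, with probabilities $q_\xi$. The conditional mean of $\Sigma$ has norm at most two. Since $I-\Pi\le\Sigma^p/\lambda^p$, Lemma 10 gives
$$\|\mathbb E_\xi(I-\Pi)\|\le2^{-p}\le1/N.$$
The same holds for $\Pi'$. Suppressing the index $j_i$, we have
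$$\langle K_i^{t,s},L_i\rangle-\mathbb E_\xi\langle M_i,M_i'\rangle=\mathbb E_\xi\langle K_i^{t,s}-M_i,L_i\rangle+\mathbb E_\xi\langle M_i,L_i-M_i'\rangle.\tag{11}$$

For chains $B_\xi,B_\xi'$, the average $\mathbb E_\xi\langle B_\xi,B'_\xi\rangle$ is the pairing of $\sum_\xi\sqrt{q_\xi}|\xi\rangle\otimes B_\xi$ with $\sum_\xi\sqrt{q_\xi}|\xi\rangle\otimes B'_\xi$. Each sum is a chain, in which the label $\xi$ may be created at any step up to the first one that depends on it.

For $B_\xi=K_i^{t,s}-M_i$, create the label at step $t$. That step is $\sum_\xi\sqrt{q_\xi}|\xi\rangle\otimes X_i(I-\Pi)$, whose squared norm is at most $1/N$. The sum is therefore $N^{-1/2}$ times a chain. By (5), the first term on the right of (11) is at most $2\omega$ in absolute value. The second is bounded in the same way, and vanishes when $L=\bar K$.

Combining this with (10) and taking expectations gives
$$\mathbb E|\langle K^{t,s},L\rangle_j|\le3\lambda\omega(1+Nc_t)+4\omega,$$
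which proves (9). ∎

### B.2 Simultaneous readout

*Proof of Lemma 4.* (a) Let $\bar L_i$ be the average of $L_i$ over $r$ copies. Apply shadow tomography to $\rho^{\otimes r}$, with accuracy $1/4$ and failure probability $\eta^2$, for the projections
$$\mathbf 1[\bar L_i\le z],\qquad z\in\eta\mathbb Z\cap[-1,1].$$
Let $\hat a_i$ be the least $z$ whose estimate is at least $1/2$, or $1$ if there is none.

On success, each of the events $\bar L_i\le\hat a_i$ and $\bar L_i>\hat a_i-\eta$ has probability at least $1/4$ in $\rho^{\otimes r}$. The variance of $\bar L_i$ is at most $v_i/r$, so Chebyshev's inequality gives the claim.

(b) Let $q$ be the least integer with $2^q\ge224N^2$, and put $\eta=2^{-q}$. For $0\le\ell\le q$, let $\hat a_i^{(\ell)}$ be the estimate of part (a) with $r=2^\ell$. Put $\hat a_i^{(-1)}=0$. For all these levels,
$$\mathbb E(\hat a_i^{(\ell)}-a_i)^2\le8v_i2^{-\ell}+6\eta^2.$$

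Choose $\ell\in\{0,\dots,q\}$ with probability $2^{-\ell-1}$, run levels $\ell$ and $\ell-1$ on fresh copies, and output
$$Z_i=2^{\ell+1}\big(\hat a_i^{(\ell)}-\hat a_i^{(\ell-1)}\big).$$
With the remaining probability, output zero.

The expected number of copies is $O(q\log^2(M/\eta))$. The mean telescopes to $\mathbb E\hat a_i^{(q)}$, so the squared bias is at most $14\cdot2^{-q}\le1/(16N^2)$. Finally,
$$\mathbb EZ_i^2\le\sum_{\ell=0}^q2^{\ell+2}\big(24v_i2^{-\ell}+12\eta^2\big)\le96(q+1)v_i+96\eta.\qquad∎$$

### B.3 From checking to estimation

*Proof of Lemma 5.* Concavity of $\|\sqrt\rho\sqrt\sigma\|_1$ gives $d(\rho,(1-z)\rho+z\sigma)^2\le2z$. Taking $z=1/(3N)$ in the hypothesis shows that the range of each $g_j$ has length at most $3N\epsilon$. There are therefore at most $4kN$ cells.

*One round.* Let $q$ be the posterior and $\bar x$ its mean. Let $\mathcal C$ be a far cell with $q(\mathcal C)>0$. Its conditional mean $x_{\mathcal C}$ lies in $\mathcal C$, so $d(\rho(x_{\mathcal C}),\rho(\bar x))^2\ge1/N$.

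Let $(E_y)$ be a Fuchs–Caves measurement for these two states, with outcome laws $p_1,p_0$. Omitting outcomes that have probability zero under both, put
$$L=\sum_y\frac{p_1(y)-p_0(y)}{p_1(y)+p_0(y)}E_y,\qquad\chi=\sum_y\frac{(p_1(y)-p_0(y))^2}{p_1(y)+p_0(y)}\ge\frac1N.$$
Then $\|L\|\le1$ and
$$\operatorname{tr}L\big(\rho(x_{\mathcal C})-\rho(\bar x)\big)=\chi,\qquad\operatorname{tr}L^2\big(\rho(x_{\mathcal C})+\rho(\bar x)\big)\le\chi.$$
The inequality uses $(\sum_yl_yE_y)^2\le\sum_yl_y^2E_y$. This $L$ is the observable chosen in Algorithm 1. Let $Z$ be its estimate.

Let $P$ and $Q$ be the laws of the round's outcome when $x\sim q(\cdot\mid\mathcal C)$ and $x\sim q$, respectively. The bounds of Lemma 4(b) can be averaged over $x$, because $\rho$ is affine. They give
$$\mathbb E_PZ-\mathbb E_QZ\ge\chi/2,\qquad\mathbb E_PZ^2+\mathbb E_QZ^2\le C\chi\log N.$$
By Cauchy–Schwarz,
$$(\mathbb E_PZ-\mathbb E_QZ)^2\le4\Big(1-\sum\sqrt{PQ}\Big)\big(\mathbb E_PZ^2+\mathbb E_QZ^2\big).$$
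Thus $\sum\sqrt{PQ}\le e^{-\kappa}$, with $\kappa=1/(CN\log N)$. Bayes' rule gives the new posterior $q'(\mathcal C)=q(\mathcal C)P/Q$, so
$$\mathbb E_Q\sqrt{q'(\mathcal C)}\le e^{-\kappa}\sqrt{q(\mathcal C)}.$$
For a cell that is not far, the same holds with $\kappa=0$, by Jensen's inequality.

*Many rounds.* Let $q_r$ be the posterior after $r$ rounds, and let $f_r$ count the rounds among these in which $\mathcal C$ was far. We have shown that $\sqrt{q_r(\mathcal C)}\,e^{\kappa f_r}$ is a supermartingale. After $R$ rounds,
$$\Pr[x\in\mathcal C,\ f_R\ge R/2]=\mathbb E\big[q_R(\mathcal C)\mathbf 1_{f_R\ge R/2}\big]\le\mathbb E\big[\sqrt{q_R(\mathcal C)}\,\mathbf 1_{f_R\ge R/2}\big]\le e^{-\kappa R/2}.$$
Choose $R=O(\kappa^{-1}\log(2kN))$ so that the sum over all cells is at most $0.01$. Outside this event, each cell containing $x$ is far in fewer than half of the rounds. Every median is then within $2\epsilon$ of $g_j(x)$.

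The expected number of episodes is $O(N\log^5(2kN))$. Aborting at one hundred times this bound gives a fixed budget and failure probability at most $0.02$, for every finitely supported prior.

*Removing the prior.* On a finite set of environments, the vectors of failure probabilities of learners with this budget form a convex set. By separation, some learner fails with probability at most $0.03$ at every point of the finite set.

Now choose an affine basis among the environments. For every experiment, $\|\rho(x)-\rho(x')\|_1$ is at most the $\ell_1$ distance between the affine coordinates of $x$ and $x'$. We may therefore take the finite set to be a net so fine that moving to the nearest point changes $g$ by at most $\epsilon$ and the learner's output law by at most $0.01$ in total variation. This gives error $3\epsilon$ in every environment. ∎

## Appendix C Bounds for particular policies

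We will use a dual form of (1). If $0<u<\omega(N)$, there are a dynamics $V$ and a finitely supported random pair $(j,G)$ such that
$$\|G\|\le1,\qquad\operatorname{tr}G\tau_V(\Delta_j)\ge u,\qquad\mathbb E\operatorname{tr}G^\dagger G\,\tau_V(\mu)\le1/N\quad\text{for all }\mu.\tag{12}$$
To see this, take for each $\mu$ a maximizer in (1), adjust its phase, and shrink it slightly to make the last constraint strict. Then apply minimax.

### C.1 Softmax policies

*Proof of Theorem 7.* The effect of action $a$ is $\Pi_a=(U^\dagger)^{\otimes m}e^{f_a}U^{\otimes m}$, where
$$f_a=\beta\bar z_a-\ln\sum_{a'}e^{\beta\bar z_{a'}}$$
is diagonal. Define the score operator $L_{j,a}=\Pi_a^{-1/2}(\partial_j\Pi_a)\Pi_a^{-1/2}$.

Write $\partial_jU=-iHU$, with $\|H\|=1/2$, and let $H^{(r)}$ be $H$ acting on block $r$. Then $L_{j,a}$ is unitarily equivalent to
$$-2i\sum_{r=1}^m\sinh\big(\tfrac12\operatorname{ad}_{f_a}\big)H^{(r)},\qquad\operatorname{ad}_fX=[f,X].$$
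Fix the computational basis states of all blocks other than $r$. The values of $f_a$ then lie in an interval of length $4\beta/m$, so on this subspace $\operatorname{ad}_{f_a}$ has norm at most $4\beta/m$. The power series of $\sinh$ gives $\|L_{j,a}\|\le b$.

Run the policy with Kraus operators $\sqrt{\Pi_a}$, and keep the measured observations, the actions and the return. On this stored state consider
$$O_j=Y\sum_{t=1}^TL_{j,a_t}^{(t)},$$
where the superscript indicates the observation acted on. Since $\sqrt{\Pi_a}L_{j,a}\sqrt{\Pi_a}=\partial_j\Pi_a$, the product rule shows that $O_j$ has mean $\partial_jJ$.

In the mean of $O_j^2$, the return disappears because $Y^2=1$. Each cross term vanishes on summing over the later of its two actions, because $\sum_a\partial_j\Pi_a=0$. The second moment is thus at most $Tb^2$, and $\|O_j\|\le Tb$.

Apply Lemma 4(a) to the operators $O_j/(Tb)$, with $\eta=1/(2TN)$ and $r=\lfloor N/(C\log^2(2kTN))\rfloor$. The error is at most $2b\sqrt{T/r}+b/(2N)$. If $r=0$, output zero, which has error at most $b\sqrt T$. Both cases give the stated bound. ∎

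### C.2 Policy classes

*Proof of Theorem 8.* For the lower bound, apply (2) to each effect $G=E_i$ of an $N$-outcome measurement, and average. Since $\sum_iE_i^2\le I$, this gives $\alpha(N)\le2\omega(N)$.

For the upper bound, draw $n$ independent pairs $(j_i,G_i)$ from (12). Put $A_i=G_i^\dagger G_i$ and $B_i=I-A_i$. Since $A_i+B_i^2\le I$, the operators $G_iB_{i-1}\cdots B_1$ can be completed to the Kraus operators of a measurement.

For any vectors $\Phi,\phi$,
$$\|B_l\Phi-\phi\|^2\le\|\Phi-\phi\|^2+2\operatorname{Re}\langle\phi|A_l|\Phi\rangle-\langle\Phi|A_l|\Phi\rangle\le\|\Phi-\phi\|^2+\langle\phi|A_l|\phi\rangle.$$
Let $\phi_i$ purify $\tau_V(\pi_{j_i})$. Iterating this inequality, and using independence and (12), gives
$$\mathbb E\|B_{i-1}\cdots B_1\phi_i-\phi_i\|^2\le n/N.$$
Also $\|G_i\phi_i\|\ge u$. Minkowski's inequality now gives
$$\sqrt{\alpha(n)}\ge\Big(\mathbb E\,\frac1n\sum_i\|G_iB_{i-1}\cdots B_1\phi_i\|^2\Big)^{1/2}\ge u-\sqrt{n/N}.$$
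Let $u$ increase to $\omega(N)$. ∎

### C.3 Coherent policies

*Proof of Theorem 9. Lower bound.* Let $\rho,w$ attain $W(N)$. The dynamics prepares a purification $\psi$ of $\rho$ and applies the fixed unitary $U(\theta)^\dagger$ between steps. Put $\phi=U\psi$ and $v_j=-iU(H_j-\operatorname{tr}\rho H_j)\psi$. Then $v_j\perp\phi$ and
$$\tau_V(\Delta_j)=T\big(|v_j\rangle\langle\phi|+|\phi\rangle\langle v_j|\big).$$

Give the real span of the $v_j$ the inner product $y\cdot z=\operatorname{Re}\langle y|z\rangle$. Their Gram matrix is $F(\rho)/4$, so the nonzero eigenvalues of $\sum_jw_jv_jv_j^{\mathsf T}$ are the nonzero numbers $\lambda_i/4$.

For any strategy $\mu$, the quadratic form $N\langle y|\tau_V(\mu)|y\rangle$ on this span is given by a positive matrix $Q$ with real trace at most $2N$. If $y\cdot(I+Q)y\le1$, then $G=|\phi\rangle\langle y|$ is admissible in (1), and its value is at least $T|y\cdot v_j|$. The maximum of $(y\cdot v_j)^2$ over such $y$ is $v_j\cdot(I+Q)^{-1}v_j$.

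Average over $j$ with weights $w$, and work in an eigenbasis of $\sum_jw_jv_jv_j^{\mathsf T}$. This gives
$$\sum_i\frac{\lambda_i}4\big[(I+Q)^{-1}\big]_{ii}\ge\sum_i\frac{\lambda_i}{4(1+Q_{ii})}\ge\frac18\sum_i\frac{\lambda_i}{1+Q_{ii}/2}\ge\frac{W(N)^2}8.$$
Hence $\omega(N)\ge TW(N)/\sqrt8$, and Theorem 1 gives the lower bound.

*Upper bound.* By Corollary 6, it suffices to prove $\omega_1(N)\le2W(N)$. Take (12) at horizon one, with initial vector $\psi$ and marginal $\rho$ on $\mathsf S$. Put $\phi=U\psi$, and define the random functional $f(X)=\langle\phi|GUX|\psi\rangle$ on operators on $\mathsf S$. It satisfies $|f(X)|^2\le\operatorname{tr}\rho X^\dagger X$.

If $\sum_aX_a^\dagger X_a\le I$, the Kraus operators $UX_a$ can be completed to a channel $\mu$. So (12) and homogeneity give, for every finite family,
$$N\sum_a\mathbb E|f(X_a)|^2\le\Big\|\sum_aX_a^\dagger X_a\Big\|.$$
It follows that one state $\sigma$ satisfies $N\,\mathbb E|f(X)|^2\le\operatorname{tr}\sigma X^\dagger X$ for all $X$. Otherwise, minimax over $\sigma$ would produce a finite family violating the last display.

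Let $\rho'=(\rho+\sigma)/2$, $H_j'=H_j-\operatorname{tr}\rho'H_j$, and $v_j=-iUH_j'\psi$. A real shift of a generator does not change the derivative of the channel, so
$$u\le\mathbb E\operatorname{Im}f(H_j')+\mathbb E|\langle v_j|G|\phi\rangle|.\tag{13}$$

For the second term, taking $w$ to be a point mass gives $F_{jj}(\rho')\le(N+1)W(N)^2$. Therefore $\|v_j\|^2\le F_{jj}(\rho')/2\le NW(N)^2$. Taking $\mu$ to be the policy in (12) gives $\mathbb E\|G\phi\|^2\le1/N$. The second term of (13) is thus at most $W(N)$.

For the first term, give the Hermitian operators the real inner product $\operatorname{Re}\operatorname{tr}\rho'XX'$, modulo null vectors. The functional $\operatorname{Im}f$ is represented by a random vector $y$ with $\|y\|^2\le2$ and $\mathbb E(y\cdot e)^2\le2/N$ for every unit vector $e$.

Let $w$ be the law of $j$. Let $e_i$ be orthonormal eigenvectors of $\sum_jw_jH_j'(H_j')^{\mathsf T}$ with nonzero eigenvalues $\lambda_i/4$, where the $H_j'$ are viewed as vectors in this real space. Take the optimal allocation $(n_i)$ for $(\rho',w)$, and put $M=I+\sum_in_ie_ie_i^{\mathsf T}$. Then
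$$\mathbb E\,y\cdot My\le4,\qquad\mathbb E\,H_j'\cdot M^{-1}H_j'=\frac14\sum_i\frac{\lambda_i}{1+n_i}\le\frac{W(N)^2}4.$$
By Cauchy–Schwarz, the first term of (13) is also at most $W(N)$. Letting $u$ increase to $\omega_1(N)$ completes the proof. ∎
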